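# Near-Optimal Exploration with Relocatable Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When states of the same type share a distribution over outcomes, a learner can pool its experience across them. We ask how many timesteps of $\epsilon$-suboptimal behavior it still needs. Suppose there are $n$ states, $m$ actions, $k$ types and $l$ observable outcomes, only the outcome distributions are unknown, and the horizon is $H=1/(1-\gamma)\ge2$. For $\epsilon\le1$, we give an efficient deterministic algorithm that needs $km\min\{l,\ln n\}H^3/\epsilon^2$ such timesteps, up to logarithmic factors that involve neither $n$ nor $l$. The bound for RAM-Rmax is $kmlH^6/\epsilon^3$. We also prove lower bounds, assuming that $n$ is at least a fixed power of $kmH$ and that the other parameters are not too small. If in addition $\ln n\le H$, $l\ge\ln n\log_2H$ and $\epsilon\le1/\ln(km)$, then for a small fixed failure probability the optimal count is $\Theta(kmH^3\log n\log H/\epsilon^2)$, with no hidden logarithms.

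## Introduction

The first efficient exploration algorithms estimated the dynamics of each state separately (Kearns & Singh 2002; Brafman & Tennenholtz 2002). Later work sharpened their guarantees. With $n$ states, $m$ actions and horizon $H$, Lattimore & Hutter (2012) bound the number of $\epsilon$-suboptimal timesteps, or *mistakes*, by $\tilde O(H^3/\epsilon^2)$ times the number of possible transitions. Zhang, Zhou, & Ji (2021) obtain $\tilde O(nmH^{5.5}/\epsilon^2)$, and $\tilde O(nmH^3/\epsilon^2)$ when $\epsilon$ is polynomially small in $n$, $m$ and $H$. All of these bounds are at least linear in $n$.

Shared dynamics remove this cost. Leffler, Littman, & Edmunds (2007) considered states that fall into $k$ known types, with $l$ possible outcomes for each action. Their algorithm, RAM-Rmax, makes $\tilde O(kmlH^6/\epsilon^3)$ mistakes. Related results cover typed Gaussian dynamics (Brunskill *et al.* 2009) and regret under state–action equivalence (Asadi *et al.* 2019), additive disturbances (Alharbi, Roozbehani, & Dahleh 2024) and linear mixtures (Zhou, Gu, & Szepesvári 2021). The rate closest to ours is that of Pla *et al.* (2026). Given an oracle for a single unknown noise distribution, they find an $\epsilon$-optimal policy from $\tilde O(H^3/\epsilon^2)$ samples when $\epsilon\le1$, whatever the size of its support. Their learner does not have to explore.

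We work in the setting of Leffler, Littman, & Edmunds, where $km$ distributions must be learned along one trajectory. For $\epsilon\le1$ and $H\ge2$, our algorithm makes

$$O\!\left(\frac{kmH^3}{\epsilon^2}\Big(\min\{l,\ln n\}+\ln\frac{km\log_2H}{\delta}\Big)\big(\log_2H+\epsilon\ln(km)\big)\right)$$

mistakes with probability at least $1-\delta$. Up to logarithms, this saves a factor $H^3/\epsilon$ over RAM-Rmax. It also replaces $l$ by $\ln n$ whenever that is smaller.

After defining the model, we prove lower bounds, which identify ranges of parameters where the factors $l$, $\ln n$ and $\log H$ are necessary. We then present the algorithm and analyze it.

## Background

We consider a Markov decision process (MDP) with $n$ states $S$, $m$ actions $A$, known rewards $r(s,a)\in[0,1]$ and discount factor $1/2\le\gamma<1$. Its optimal value function is $V$.

### Shared Dynamics

The relocatable action model (RAM) representation comes from Sherstov & Stone (2005). A known function $\kappa$ gives each state one of $k$ types. Each type–action *pair* $c$ has an unknown distribution $p_c$ on a set $O$ of $l$ outcomes. Taking action $a$ in state $s$ draws $o$ from $p_{(\kappa(s),a)}$ and leads to state $\eta(s,o)$, where $\eta$ is known. Like Leffler, Littman, & Edmunds, we assume that the learner can tell which outcome occurred.

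Throughout,
$$H=\frac1{1-\gamma},\qquad h=\log_2H,\qquad K=km,\qquad d=\min\{l,\ln n\}.$$
For a function $U$ on states, $U_s$ is the function $o\mapsto U(\eta(s,o))$. We write $pf$ for $\sum_op(o)f(o)$.

We imagine that each pair has a *tape* of independent outcomes, drawn in advance, and that each use of the pair reveals the next entry.

### Counting Mistakes

Let $\mathbb E_t$ denote expectation given the history up to the arrival in state $s_t$. The learner's loss at time $t$ is
$$G_t=V(s_t)-\mathbb E_t\sum_{i\ge0}\gamma^ir(s_{t+i},a_{t+i})\in[0,H].$$
Timestep $t$ is a *mistake* if $G_t>\epsilon$. We count mistakes over the whole infinite run. This is the criterion used for RAM-Rmax (Kakade 2003; Strehl, Li, & Littman 2006).

## Hard Learning Problems

A shared distribution can be used differently in different states. We exploit this to build environments in which each distribution must be learned in many directions and at many scales.

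**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $k\ge4$, $m\ge2$, $\min\{l,H\}\ge C_0\ln m$, $n\ge(kmH)^{C_0}$ and $0<\epsilon\le H/C_0$. Consider RAM MDPs with $k$ types, $m$ actions, at most $n$ states and at most $l$ outcomes.*

*(a) Every learner, possibly randomized, makes $\Omega(K\min\{l,h\ln n,hH\}H^3/\epsilon^2)$ mistakes with probability at least $1/22$ in some such MDP.*

*(b) Every deterministic learner makes $\Omega(KdH^3/\epsilon^2)$ mistakes with probability at least $1/22$ in some such MDP.*

The rest of this section proves the theorem.

**Common Dynamics.** We use a word length $D$ and a number of levels $q$. For part (a), take
$$D=\big\lfloor\min\{H,\tfrac14\log_2n,\,l/30\}\big\rfloor,\qquad q=\big\lfloor\min\{h,\,l/(30D)\}\big\rfloor.$$
Then $qD=\Omega(\min\{l,h\ln n,hH\})$. For part (b), omit $H$ from the first minimum and take $q=1$, so that $D=\Omega(d)$. In both cases put
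$$\alpha=2^{15}\epsilon/H,\qquad R=\lfloor D/(12\alpha^2)\rfloor,\qquad w=12D.$$
For large $C_0$ we have $D\ge\max\{4,\log_2m\}$, $\alpha\le1/4$ and $R\ge5$.

For each action $a$ and word $u\in\{0,1\}^D$, fix a vector $x(a,u)\in\{\pm1\}^w$ so that any two of these vectors agree in at most $3w/4$ coordinates. They can be chosen greedily. At most $4^D$ are needed, and by Hoeffding's inequality each one rules out a fraction at most $e^{-w/8}<4^{-D}$ of the cube.

The outcomes are $0$, $1$ and the triples $(j,i,v)$ with $1\le j\le q$, $1\le i\le w$ and $v=\pm1$. There are at most $30qD\le l$ of them. The types are as follows.

- In the *idle* type, the first action gives outcome $1$ and the others give $0$.
- The *paid* type always gives outcome $0$. It has reward $1$, and all other types have reward $0$.
- The *coin* type gives $0$ or $1$, with a bias that does not depend on the action.
- The other $k-3$ types are *test* types. They form $K'=(k-3)m\ge K/4$ test pairs.

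Each test pair $c=(\tau,a)$ has secret words $u_{c,1},\dots,u_{c,q}$, and
$$p_c(j,i,v)=2^{-j}\,\frac{1+\alpha v\,x_i(a,u_{c,j})}{2w}.$$
The remaining probability goes to outcome $0$. We draw all secrets independently and uniformly. A probability bound for random secrets then holds for some fixed choice of them.

A *level-$j$ test of the word $u$ with target $c=(\tau,a)$* consists of $2^j$ steps in states of type $\tau$. It is won if an outcome with first coordinate $j$ occurs and the first such outcome $(j,i,v)$ has $v=x_i(a,u)$. Whatever the actions, such an outcome occurs with probability $\pi_j=1-(1-2^{-j})^{2^j}\ge1/2$.

If $u=u_{c,j}$ and the deciding step uses action $a$, that step wins with probability $(1+\alpha)/2$. In every other case two different vectors are being compared, and it wins with probability at most $(1+\alpha/2)/2$.

The run is divided into episodes whose timing does not depend on the learner's actions. An episode opens with $\lfloor H\rfloor$ idle *waiting* steps, a device adapted from Lattimore & Hutter (2012). It closes with $\lfloor H\rfloor$ steps that are paid after a win and idle otherwise. Its length is at most $4\lfloor H\rfloor$.

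Since $\gamma^H\ge1/4$, a win is worth at least $H/512$ from any waiting step. An optimal policy maximizes the winning probability in each episode separately. Therefore:

> $(*)$ A waiting step is a mistake if the conditional probability of winning its episode is at least $\alpha/32$ below the best possible.

A state records the level, the target, the position in the episode, one word, a three-valued status and the last outcome. In particular, outcomes are observable. The number of states is at most $450\,kmH^34^D\le n$. The functions $\kappa$, $\eta$ and $r$ do not depend on the secrets.

We need two standard facts about information. First, compare a test step with one in which the level-$j$ signs are fair. The relative entropy between them is at most $2^{-j}\alpha^2$. By the chain rule, a history containing $T$ test steps carries at most $T2^{-j}\alpha^2$ nats about the level-$j$ secrets, given the other secrets. Second, Fano's inequality shows that a guess based on $I$ nats about a secret is correct with probability at most
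$$\frac{I+\ln2}{D\ln2},\quad\text{which is below }\tfrac12\text{ when }I\le D/6.\tag{1}$$

**Arbitrary Learners.** After the wait, the learner takes $D$ idle steps, whose outcomes spell a word $u$. This word is then tested with the current level and target. A *round* consists of one episode for each target, followed by one coin step. The level starts at $1$. With probability $1/R$ the coin raises it by one, unless it is already $q$.

Fix $j\le q$ and $i\le R$, and let $E$ be the event that level $j$ lasts at least $i$ rounds. Then $\Pr(E)\ge(1-1/R)^{R-1}\ge1/e$. On $E$, let $T$ count the test steps through round $i$ of level $j$. Each earlier level lasts $R$ rounds on average, so
$$\mathbb E[T\mid E]\le K'R(2+4+\dots+2^j)\le2^{j+1}K'R.$$

Condition on the sequence of coin outcomes, which fixes $T$, and on the secrets of the other levels. The $K'$ level-$j$ secrets are independent. Hence the amounts of information that the history carries about them individually sum to at most $T2^{-j}\alpha^2$. Averaged over targets and over the conditioning within $E$, the information per secret is at most $2R\alpha^2\le D/6$. The bound in (1) is affine in $I$. So, given $E$, an average episode of this round has the wrong word with probability at least $1/2$.

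A wrong word lowers the winning probability by at least $\pi_j\alpha/4\ge\alpha/8$. At a waiting step $t$, let $P_t$ be the probability, given the history and the secrets, that the coming word is wrong. By $(*)$, the step is a mistake if $P_t\ge1/4$. Moreover,
$$\Pr(P_t\ge1/4\mid E)\ge\mathbb E[P_t\mid E]-1/4.$$
Given $E$, at least a quarter of the round's waiting steps are therefore mistakes in expectation.

Summing over $j$ and $i$, we have considered $qRK'\lfloor H\rfloor$ possible waiting steps. The fraction that occur and are mistakes has mean at least $1/(4e)>1/11$. It is thus at least $1/22$ with probability at least $1/22$. Since $qRK'\lfloor H\rfloor=\Omega(KqDH^3/\epsilon^2)$, part (a) follows.

**Deterministic Learners.** Now the environment supplies the word. Episodes cycle through all combinations of a target $c=(\tau,a)$ and a word $u$. After the wait, one idle step selects either the coin or a test shortened to one step. The coin wins with probability $(1+3\alpha/4)/4$.

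The test wins with probability $(1+\alpha)/4$ if $u=u_{c,1}$ and action $a$ is used, and with probability at most $(1+\alpha/2)/4$ otherwise. The correct behavior is therefore to test with action $a$ when $u=u_{c,1}$, and to take the coin otherwise. Any other behavior loses at least $\alpha/16$ in winning probability. A deterministic learner's choice is already fixed when the wait begins. By $(*)$, each incorrect episode contains $\lfloor H\rfloor$ mistakes.

Fix a test pair $c$. Let $\hat u_c$ be the word supplied in a strict majority of the first $R$ episodes in which the learner uses $c$. If there are fewer than $R$ such episodes, or there is no such word, use a fixed default. Given the other secrets and tapes, $\hat u_c$ is a function of the first $R$ entries on the tape of $c$. By (1), it differs from $u_{c,1}$ with probability at least $1/2$.

Suppose that it differs. If $c$ is used fewer than $R$ times, then infinitely many episodes with target $c$ and word $u_{c,1}$ are incorrect. Otherwise at least $R/2$ episodes use $c$ with another word, and these are incorrect.

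With probability at least $1/4$, at least $K'/4$ pairs have $\hat u_c\ne u_{c,1}$. No episode uses two test pairs. So the learner then makes at least $K'R\lfloor H\rfloor/8$ mistakes, which proves (b). ∎

## Algorithm

Our algorithm, *RAM-Batch*, plans in an empirical model with a reward bonus that depends only on counts. Strehl & Littman (2008) analyzed such bonuses for general MDPs. Over its main range, ours is inversely proportional to the count, as in Kolter & Ng (2009) and Ménard *et al.* (2021). Following Zhang *et al.* (2024), we estimate each distribution from disjoint batches of doubling size.

Let $\xi=\epsilon/50$ and $L=\lceil4d+4\ln(54Kh/\delta)\rceil$. Let $J$ be the least positive integer with $2^J\ge KJ^2H^3/\xi^2$. For $1\le j\le J$, the batch size $N_j$ and the bonus $b_j$ are given by
$$N_j=2^jL,\qquad \nu_j=\frac{H^2}{\xi^22^j},\qquad b_j=\xi\max\big\{\min\{\nu_j^{2/3},\nu_j\},\,1/H\big\}.$$

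Pair $c$ keeps the number $j_c$ of batches it has completed and the empirical distribution $\hat p_c$ of the latest one. With $c=(\kappa(s),a)$, the backup of a value table $U$ is
$$Q_U(s,a)=\begin{cases}H&\text{if }j_c=0,\\ \min\{H,\ r(s,a)+b_{j_c}+\gamma\,\hat p_cU_s\}&\text{otherwise.}\end{cases}$$

**Algorithm 1**: RAM-Batch.

Start with $U\equiv H$, all $j_c=0$, and an empty buffer for each pair. At each timestep:

1. In the current state $s$, take the first action $a$ that maximizes $Q_U(s,a)$. Let $c=(\kappa(s),a)$.
2. If $j_c<J$, add the observed outcome to the buffer of $c$.
3. If this brings the buffer to size $N_{j_c+1}$:
   - Set $\hat p_c$ to its empirical distribution, empty it, and increase $j_c$ by one.
   - Reset $U\equiv H$ and perform $\lceil H\ln(H^2/\xi)\rceil$ synchronous sweeps of $U(\cdot)\leftarrow\max_{a'}Q_U(\cdot,a')$.

The algorithm plans at most $B=KJ$ times, and each sweep takes $O(nml)$ operations.

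**Theorem 2** *Let $\gamma\ge1/2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. In any RAM MDP, with probability at least $1-\delta$, the number of mistakes of RAM-Batch is*
$$O\!\left(\frac{KH^3}{\epsilon^2}\Big(d+\ln\frac{Kh}\delta\Big)\big(h+\epsilon\ln K\big)\right),$$
*where the implied constant is absolute.*

To compare the two theorems, assume the hypotheses of both, together with $\delta<1/22$, $\ln(Kh/\delta)=O(d)$ and $\epsilon\ln K=O(h)$. The upper bound is then $O(KdhH^3/\epsilon^2)$, with three consequences.

- Among deterministic learners, RAM-Batch is optimal within a factor $O(\log H)$.
- If $d\le H$, the same holds among all learners.
- If $\ln n\le H$ and $l\ge h\ln n$, it is optimal within a constant factor among all learners. The minimax number of mistakes is then
$$\Theta\!\left(\frac{km\,\log n}{\epsilon^2(1-\gamma)^3}\,\log\frac1{1-\gamma}\right).$$

## Analysis

The main difficulty is that $U$ depends on the samples with which it is averaged. In a general MDP, this dependence can be removed by making one state absorbing (Agarwal, Kakade, & Yang 2020; Zurek & Chen 2026). Here a single distribution drives many states, so we use instead the fact that $U$ is stable under changes to the samples.

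### A Stability Inequality

Stability has long been used to prove generalization (Bousquet & Elisseeff 2002). Feldman & Vondrák (2019) and Bousquet, Klochkov, & Zhivotovskiy (2020) gave nearly sharp tail bounds, and Nguyen-Cung & Nguyen (2026) removed the remaining logarithm. We need a bound for many batches jointly, when each batch can influence the functions applied to all the others. Our proof uses the standard coupling of distributions by racing exponential clocks.

**Lemma 1** *Let $Z=(Z_i)$ be finitely many independent outcomes, with $Z_i\sim p_i$, divided into $B$ batches. For sequences $z$ and $z'$, let $\rho(z,z')$ be the largest fraction of any one batch on which they differ. Suppose that functions $f_i^z:O\to\mathbb R$ satisfy $\|f_i^z-f_i^{z'}\|_\infty\le\rho(z,z')/18$ for all $i,z,z'$. Then*
$$\mathbb E\exp\sum_i\Big(f_i^Z(Z_i)-\ln p_ie^{f_i^Z}\Big)\le2^B.$$

*Proof.* Restrict coordinate $i$ to the support of $p_i$. Let $\tilde p_i^z$ be the distribution proportional to $p_i(o)e^{f_i^z(o)}$. The expectation in the lemma equals $\sum_z\prod_i\tilde p_i^z(z_i)$.

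Take independent rate-one exponential variables $T_{i,o}$, and define the margins
$$M_i^z=\min_{o\ne z_i}\ \ln\frac{T_{i,o}/\tilde p_i^z(o)}{T_{i,z_i}/\tilde p_i^z(z_i)},$$
where an empty minimum is infinite. For fixed $z$ the margins are independent. With $\omega=\tilde p_i^z(z_i)$ and $x\ge0$,
$$\Pr(M_i^z>x)=\frac{\omega}{\omega+(1-\omega)e^x}\ge\omega e^{-x}.$$
Thus $\Pr(M_i^z>0)=\omega$ and $\Pr(M_i^z\le x\mid M_i^z>0)\le x$.

Call a batch of size $N$ *crowded* for $z$ if, for some $j\ge1$, at least $j$ of its margins are at most $j/(9N)$. Let $A_z$ be the event that all margins for $z$ are positive and no batch is crowded. Given that the margins are positive, the batches are independent, and each is crowded with probability at most
$$\sum_{j\ge1}\binom Nj\Big(\frac j{9N}\Big)^j\le\sum_{j\ge1}(e/9)^j<\frac12.$$
Hence $\Pr(A_z)\ge2^{-B}\prod_i\tilde p_i^z(z_i)$. It remains to show that the events $A_z$ are disjoint.

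Suppose that $A_z$ and $A_{z'}$ both occur, with $z\ne z'$. Wherever $z_i\ne z_i'$, take $o=z_i'$ in $M_i^z$ and $o=z_i$ in $M_i^{z'}$. The clocks cancel, leaving
$$M_i^z<M_i^z+M_i^{z'}\le(f_i^z-f_i^{z'})(z_i)-(f_i^z-f_i^{z'})(z_i')\le\rho(z,z')/9.$$
Some batch of size $N$ has $j\ge1$ differences with $j/N=\rho(z,z')$. That batch is crowded for $z$, a contradiction. ∎

### Optimism

We compare $U$ with a slightly altered version of $V$. Put
$$\lambda=\xi/H^2,\qquad\Phi=\lambda V^2\in[0,\xi],\qquad W=V+\Phi-3\xi\in[-3\xi,H].$$
For a state $s$ and an action $a$ whose pair has distribution $p$, write
$$g=V(s)-r(s,a)-\gamma pV_s\ge0,\qquad\sigma^2=\operatorname{Var}_p(V_s),\qquad\Delta=\gamma p\Phi_s-\Phi(s).$$
By definition,
$$r(s,a)+\gamma pW_s-W(s)=-g+\Delta+3\xi/H.\tag{2}$$
Since $V(s)-pV_s\le g+1$, we have $V(s)^2-(pV_s)^2\le2H(g+1)$. Also $(1-\gamma)p(V_s^2)\le H$. Together these give $\gamma p(V_s^2)-V(s)^2\ge\sigma^2-2Hg-3H$, and so
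$$\lambda\sigma^2\le\Delta+g/2+3\xi/H.\tag{3}$$
This is a one-step form of the total-variance argument of Lattimore & Hutter (2012) and Azar, Munos, & Kappen (2013).

The tapes define all $B$ batches, whether or not the run completes them. For a batch $\beta$ with size $N$, true distribution $p$ and empirical distribution $\hat p$, let
$$\Lambda_\beta(f)=N(\hat pf-\ln pe^f).$$
For fixed $f$ we have $\mathbb Ee^{\Lambda_\beta(f)}=1$. The variational formula for relative entropy gives $\Lambda_\beta(f)\le N\,\mathrm{KL}(\hat p\|p)$ for all $f$. Agrawal (2020) proved that $\mathbb Ee^{\theta N\,\mathrm{KL}(\hat p\|p)}\le(1-\theta)^{-(l-1)}$ for $0\le\theta<1$. Therefore
$$\mathbb E\exp\big(\tfrac12\sup\nolimits_f\Lambda_\beta(f)\big)\le2^l.\tag{4}$$

Define $y_j=\max\{\nu_j^{1/3},1,1/(H\nu_j)\}$. Summing separately over $\nu_j>1$, over $1/H\le\nu_j\le1$ and over $\nu_j<1/H$ gives
$$\sum_j1/y_j\le5+(h+1)+2\le9h.\tag{5}$$

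**Lemma 2** *With probability at least $1-\delta/3$, for all $s$, $a$ and $j$, the $j$th batch of the pair $(\kappa(s),a)$ satisfies*
$$|\hat pW_s-pW_s|\le\lambda\sigma^2+b_j.\tag{6}$$
*On this event, every table $U$ used by the algorithm satisfies $U\ge W$.*

*Proof.* Let $\beta$ be the $j$th batch of some pair. Put $\theta=\lambda$ if $\nu_j\le1$, and $\theta=b_j/H^2$ otherwise. Say that $\beta$ fails if $\Lambda_\beta(\pm\theta W_s)>Ly_j/2$ for some sign and state.

If $d=\ln n$, apply Markov's inequality to each of these $2n$ functions. If $d=l$, apply it to (4). In either case the failure probability is at most
$$2e^{d-Ly_j/4}\le2e^{d-L/4}e^{-(y_j-1)}\le\frac{\delta}{27Khy_j}.$$
By (5), no batch fails with probability at least $1-\delta/3$. In that case
$$\pm(\hat pW_s-pW_s)\le\frac1\theta\ln pe^{\pm\theta(W_s-pW_s)}+\frac{Ly_j}{2\theta N_j}.$$
Substituting $N_j=LH^2/(\xi^2\nu_j)$ shows that the last term equals $b_j/2$ in all three ranges of $\nu_j$.

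If $\nu_j>1$, Hoeffding's lemma bounds the first term by $\theta(2H)^2/8=b_j/2$. If $\nu_j\le1$, use $e^x\le1+x+(e-2)x^2$ for $x\le1$. Since $W$ is a $(1+\xi)$-Lipschitz function of $V$, the first term is then at most $(e-2)(1+\xi)^2\lambda\sigma^2\le\lambda\sigma^2$. This proves (6).

Now let $a$ be optimal at $s$, so that $g=0$. By (6), (2) and (3),
$$r(s,a)+b_j+\gamma\hat pW_s\ge W(s)+\Delta+3\xi/H-\lambda\sigma^2\ge W(s).$$
Since also $W\le H$, we have $\max_aQ_W(s,a)\ge W(s)$ whichever batches are in use. Sweeps are monotone and start from $H\ge W$. They therefore preserve $U\ge W$. ∎

### Reusing Samples

Let $U_t$ be the table at time $t$, and let $\mu=1/(18H^2)$. For each batch $\beta$, let $X_\beta$ be the maximum of $0$ and the values $\Lambda_\beta(\mu(U_t-W)_s)$, over all states $s$ and all times $t$ at which $\beta$ supplies its pair's estimate.

The batches in use at a given time depend on the data. As in Zhang *et al.* (2024), we handle this by a union bound over the order in which batches are completed. Lemma 1 lets us pay for that union bound once in total, rather than once per batch.

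**Lemma 3** *With probability at least $1-\delta/3$, we have $\sum_\beta X_\beta\le X$, where $X=B(L+\ln J)$.*

*Proof.* If $d=l$, use (4) and the independence of the batches. Markov's inequality bounds the sum by $2lB\ln2+2\ln(3/\delta)\le X$ with the required probability.

Suppose that $d=\ln n$. For a fixed vector of counters $(j_c)$, the planner's output is a function $U^z$ of the batch contents $z$. Replacing $z$ by $z'$ changes each backup of a fixed table in $[0,H]^S$ by at most $H\rho(z,z')$. Each sweep is a $\gamma$-contraction, so
$$\|U^z-U^{z'}\|_\infty\le H^2\rho(z,z').$$
Thus the functions $\mu(U^z-W)_s$ satisfy the condition of Lemma 1.

A *schedule* is an ordering of all $B$ batches in which each pair's batches appear in their natural order. There are at most $K^B$ schedules, and each prefix of a schedule defines a vector of counters.

Fix a schedule. Assign to each batch either the zero function or the function $\mu(U^z-W)_s$ given by one nonempty prefix and one state. For each such assignment $(f_\beta^z)$, Lemma 1 gives
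$$\mathbb E\exp\sum_\beta\Lambda_\beta(f_\beta^Z)\le2^B.$$
There are at most $K^B(Bn+1)^B$ choices of schedule and assignment. With probability at least $1-\delta/3$, all the resulting sums are therefore at most
$$B\ln(4KBn)+\ln(3/\delta)\le X.$$
The order of completion in the actual run extends to a schedule. Hence $\sum_\beta X_\beta$ is one of these sums. ∎

### Proof of Theorem 2

Put $\Psi_t=U_t-W+2\Phi$ and $\gamma'=1-1/(2H)$. We always have $\Psi_t\le H+4\xi$. On the event of Lemma 2, we also have $\Psi_t\ge0$.

**One Timestep.** Assume the events of Lemmas 2 and 3. Let $s=s_t$ and $a=a_t$, and let their pair have distribution $p$ and counter $j$. First suppose that $j\ge1$, and let $\beta$ be the batch in use. Write $F=U_t-W\in[0,2H]$.

The number of sweeps ensures that $U_t(s)\le Q_{U_t}(s,a)+\xi/H$. Applying (6), (2) and (3) in turn,
$$\begin{aligned}
F(s)&\le r(s,a)+b_j+\gamma\hat pW_s+\gamma\hat pF_s-W(s)+\xi/H\\
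&\le-g+\Delta+\lambda\sigma^2+2b_j+\gamma\hat pF_s+4\xi/H\\
&\le-g/2+2\Delta+2b_j+\gamma\hat pF_s+7\xi/H.
\end{aligned}$$
By the definition of $X_\beta$, and since $e^x\le1+x+x^2$ on $[0,1]$,
$$\hat pF_s\le\frac1\mu\ln pe^{\mu F_s}+\frac{X_\beta}{\mu N_j}\le\Big(1+\frac1{9H}\Big)pF_s+\frac{18H^2X_\beta}{N_j}.$$
A factor $1+O(1/H)$ per step is harmless, as in Azar, Osband, & Munos (2017). Indeed, $\gamma(1+1/(9H))\le\gamma'$. We obtain
$$g/2+\Psi_t(s_t)\le\gamma'\,\mathbb E_t\Psi_t(s_{t+1})+10\xi/H+\chi_t,\tag{7}$$
where
$$\chi_t=\begin{cases}2H&\text{if }j=0,\\ 2(b_j-\xi/H)+18H^2X_\beta/N_j&\text{if }1\le j<J,\\ 0&\text{if }j=J.\end{cases}$$
For $j=0$, inequality (7) holds because its left side is at most $2H$. For $j=J$, note that $X\le KJ^2L$. The choice of $J$ then gives $b_J=\xi/H$ and $18H^2X/N_J\le\xi/H$.

A pair is used at most $2L$ times with counter $0$, and at most $2N_j$ times with counter $1\le j<J$. Whenever $b_j>\xi/H$, we have $N_jb_j=LH^2/(\xi y_j)$. By (5) and Lemma 3,
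$$\sum_t\chi_t\le4KLH+36KLhH^2/\xi+36H^2X.\tag{8}$$

**The Whole Run.** We clip away small errors, in the spirit of Zhang, Zhou, & Ji (2021). Define
$$Y_t=\big(G_t/2+\Psi_t(s_t)-20\xi\big)_+,\qquad Y_t'=\big(G_{t+1}/2+\Psi_t(s_{t+1})-20\xi\big)_+.$$
On every run, both quantities lie in $[0,2H]$. Moreover, $Y_t'=Y_{t+1}$ except at the at most $B$ steps where the algorithm replans.

Let $\theta=1/(4H^2)$ and $\bar\gamma=1-1/(4H)$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathbb E_te^{-\theta Y_t'}\le\exp(-\theta\bar\gamma\,\mathbb E_tY_t').$$
So $\exp\big(\theta\sum_{t\le T}(\bar\gamma\,\mathbb E_tY_t'-Y_t')\big)$ is a supermartingale, with no conditioning on the earlier events. By Ville's inequality, with probability at least $1-\delta/3$, every $T$ satisfies
$$\bar\gamma\sum_{t\le T}\mathbb E_tY_t'\le\sum_{t\le T}Y_t+2H(B+1)+4H^2\ln(3/\delta).\tag{9}$$

This event and those of Lemmas 2 and 3 hold together with probability at least $1-\delta$. Assume that they do.

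The loss satisfies $G_t=g+\gamma\mathbb E_tG_{t+1}\le g+\gamma'\mathbb E_tG_{t+1}$. Combine this with (7), use $20\xi(1-\gamma')=10\xi/H$, and take positive parts. The result is
$$Y_t\le\gamma'\,\mathbb E_tY_t'+\chi_t.$$
Sum over $t\le T$, and apply $\gamma'\le\bar\gamma^2$ and (9). Rearranging and letting $T\to\infty$ gives
$$\sum_tY_t\le4H\Big(\sum_t\chi_t+2H(B+1)+4H^2\ln(3/\delta)\Big).$$

At each mistake, $Y_t\ge\epsilon/2-20\xi=5\xi$. By (8), the number of mistakes is therefore
$$O\!\left(\frac{KH^3}{\epsilon^2}\big(Lh+\epsilon J(L+\ln J)\big)\right).$$

Finally, let $\zeta=\ln(1/\epsilon)$. We have $J=O(h+\ln K+\zeta)$, $\ln J=O(L+\zeta)$ and $\ln K\le L$, while $\epsilon\zeta$ and $\epsilon\zeta^2$ are bounded. Hence $\epsilon J(L+\ln J)=O(L(h+\epsilon\ln K))$. Since $L=O(d+\ln(Kh/\delta))$, the theorem follows. ∎

## Conclusion

For $\epsilon\le1$, planning in the empirical model with a count-based bonus learns a RAM MDP with about $km\min\{l,\ln n\}H^3/\epsilon^2$ mistakes. Under the conditions listed after Theorem 2, the lower bounds show that this count is nearly optimal. In one range of parameters they match the full upper bound, including its factors $\log n$ and $\log H$, up to a constant.

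Several questions remain open. We have not determined whether the factor $\log H$ is needed when $l$ is small, or whether randomization helps when both $l$ and $\ln n$ far exceed $H$. We also make no optimality claim for $\epsilon>1$, for the dependence on $\delta$, or for the term $\epsilon\ln K$.

## References

Agarwal, A.; Kakade, S.; and Yang, L. F. 2020. Model-based reinforcement learning with a generative model is minimax optimal. In *COLT*.

Agrawal, R. 2020. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory* 66(10).

Alharbi, M.; Roozbehani, M.; and Dahleh, M. 2024. Sample efficient reinforcement learning with partial dynamics knowledge. In *AAAI*.

Asadi, M.; Talebi, M. S.; Bourel, H.; and Maillard, O.-A. 2019. Model-based reinforcement learning exploiting state-action equivalence. In *ACML*.

Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.

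Azar, M. G.; Osband, I.; and Munos, R. 2017. Minimax regret bounds for reinforcement learning. In *ICML*.

Bousquet, O., and Elisseeff, A. 2002. Stability and generalization. *JMLR* 2.

Bousquet, O.; Klochkov, Y.; and Zhivotovskiy, N. 2020. Sharper bounds for uniformly stable algorithms. In *COLT*.

Brafman, R. I., and Tennenholtz, M. 2002. R-MAX—a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3.

Brunskill, E.; Leffler, B. R.; Li, L.; Littman, M. L.; and Roy, N. 2009. Provably efficient learning with typed parametric models. *JMLR* 10.

Feldman, V., and Vondrák, J. 2019. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*.

Kakade, S. M. 2003. *On the Sample Complexity of Reinforcement Learning*. Ph.D. Dissertation, University College London.

Kearns, M., and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.

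Kolter, J. Z., and Ng, A. Y. 2009. Near-Bayesian exploration in polynomial time. In *ICML*.

Lattimore, T., and Hutter, M. 2012. PAC bounds for discounted MDPs. In *ALT*.

Leffler, B. R.; Littman, M. L.; and Edmunds, T. 2007. Efficient reinforcement learning with relocatable action models. In *AAAI*.

Ménard, P.; Domingues, O. D.; Jonsson, A.; Kaufmann, E.; Leurent, E.; and Valko, M. 2021. Fast active learning for pure exploration in reinforcement learning. In *ICML*.

Nguyen-Cung, T., and Nguyen, B. T. 2026. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

Pla, C.; Richard, H.; Abeille, M.; and Perchet, V. 2026. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.

Sherstov, A. A., and Stone, P. 2005. Improving action selection in MDP's via knowledge transfer. In *AAAI*.

Strehl, A. L., and Littman, M. L. 2008. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences* 74(8).

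Strehl, A. L.; Li, L.; and Littman, M. L. 2006. Incremental model-based learners with formal learning-time guarantees. In *UAI*.

Zhang, Z.; Chen, Y.; Lee, J. D.; and Du, S. S. 2024. Settling the sample complexity of online reinforcement learning. In *COLT*.

Zhang, Z.; Zhou, Y.; and Ji, X. 2021. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. In *ICML*.

Zhou, D.; Gu, Q.; and Szepesvári, C. 2021. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. In *COLT*.

Zurek, M., and Chen, Y. 2026. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
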